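# An inverse-square law for the number of optimal point sources

Claude

*Autonomous unpublished manuscript*

Optimal source placement in measure space is considered for the Poisson equation on a convex domain, with control and observation domains separated by a flat gap of width $d\to0$. The target is analytic along the interface, and the penalty is fixed and small enough for the control at $d=0$ to be non-zero. In two dimensions, the number of optimal point sources is shown to be of exact order $d^{-2}$. Under a strict complementarity condition, an interval of length $\ell$ in the support of the limit control receives $(1+o(1))\,\ell^2/(16d^2)$ sources, and their distribution is tent-shaped. In three dimensions, the optimal control has at least $c\,d^{-4}$ support points if the support of the limit control has non-empty interior in the interface. This condition holds for all rotationally symmetric data.

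## 1 INTRODUCTION

We count the point sources selected by the problem

$$(\mathcal P_d)\qquad\begin{cases}\displaystyle\min_{u\in\mathcal M(\Omega\cap\{t\ge d\})}\ \frac12\|y-z\|_{L^2(\omega_o)}^2+\alpha\|u\|_{\mathcal M}\\[2mm] \text{subject to }-\Delta y=u,\quad y|_{\partial\Omega}=0,\end{cases}$$

as $d\to0$, with $\alpha>0$ and $z\in L^2(\omega_o)$ fixed. Here $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is a bounded convex domain, and $\mathcal M$ denotes the finite Radon measures. Points are written as $(x,t)$ with $x\in\mathbb R^m$, $m=n-1$. The interface $\Sigma=\{x:(x,0)\in\Omega\}$ is assumed non-empty, and the observation and control domains are

$$\omega_o=\Omega\cap\{t<0\},\qquad \omega_c=\Omega\cap\{t>d\}.$$

The solution $u_d$ is unique and is carried by the plane $t=d$, so we also regard it as a measure on $\mathbb R^m$. Let $N(d)\le\infty$ be the number of points in its support.

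Clason and Kunisch [4] proposed this formulation, for general subdomains and elliptic operators, as a convex method for placing sources. Their sparsity result [4, Cor. 2.4] confines the control to the set where the adjoint state has modulus $\alpha$, and their computations show a few localized sources. We ask how far this can be strengthened to a bound on the number of sources. Such bounds are available for finite-dimensional observations [3], and for targets close to the state of a non-degenerate sparse control [6]. At the other extreme, optimal controls have no atoms when the target is bounded and both subdomains equal $\Omega$ [10]. We know of no quantitative result on the transition between discrete and diffuse controls.

A source at distance $d$ is seen from $\omega_o$ with resolution $d$, which suggests that $N(d)$ has order $d^{-m}$. We prove that it is at least the square of this. Assume that $z$ is analytic along $\Sigma$ and that $u_0\neq0$. Let $\Lambda\subset\Sigma$ be the open set on which $u_0$ has a continuous non-vanishing density.

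- If $\Lambda\ne\emptyset$, then $N(d)\ge c\,d^{-2(n-1)}$ for small $d$ (Theorem 3.3). The hypothesis always holds for $n=2$. It holds for $n=3$ if the data are rotationally symmetric.
- For $n=2$ this order is exact. With $I$ running through the components of $\Lambda$, Theorem 4.5 gives
$$\frac1{16}\sum_I|I|^2\le\liminf_{d\to0}d^2N(d)\le\limsup_{d\to0}d^2N(d)<\infty .$$
- If $n=2$ and $u_0$ satisfies a strict complementarity condition, then $d^2N(d)$ converges to the left-hand side. The sources have asymptotic density $\operatorname{dist}(x,\partial I)/(4d^2)$ on $I$ (Theorem 4.7). Thus $z$ and $\alpha$ affect their distribution only through the endpoints of the intervals.

The closest earlier work concerns a different problem, the capacity-achieving input of the Gaussian channel with amplitude bound $A$. Abbott and Machta [1] argued heuristically that this measure has order $A^{4/3}$ atoms. A superlinear lower bound was proved in [14], the lower bound $A^{4/3}$ in [7], and exact asymptotics in [15, 16]. Two ideas used below appear in these works. Flatness of the dual function is converted into a lower bound by a moment argument in [7, 14], and the contact conditions determine the slope of the density of atoms in [15, 16]. Those results concern a one-dimensional Gaussian kernel and do not apply to $(\mathcal P_d)$. Here flatness comes from an estimate with exponential weights, in the spirit of Agmon [2], which also works on a two-dimensional interface. The upper bound and the constant come from a factorization of the third derivative of the adjoint state.

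Section 2 derives a local representation of the adjoint state and studies the case $d=0$. The lower bound is proved in section 3 and the planar asymptotics in section 4. Section 5 verifies the hypotheses for the problem of homogeneous illumination.

We call $z$ *analytic at* $x\in\Sigma$ if it agrees in $\omega_o$ near $(x,0)$ with a function that is real analytic in a full neighborhood of $(x,0)$. We always write $h=2d$. Constants $c,C>0$ do not depend on $d$. On functions of $x$ alone, $\Delta$ is the Laplacian in $\mathbb R^m$.

## 2 OPTIMALITY SYSTEM AND LIMIT PROBLEM

Let $Su=y|_{\omega_o}$. For $\varphi\in L^2(\omega_o)$, let ${}^*S\varphi$ be the solution of $-\Delta p=\chi_{\omega_o}\varphi$, $p|_{\partial\Omega}=0$. Since $\Omega$ is convex, ${}^*S$ is bounded into $H^2(\Omega)\cap H_0^1(\Omega)\subset C^{0,1/2}(\overline\Omega)$, see [8], and its adjoint is $S$. As in [4, §2], minimizers exist and are characterized by

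$$(\mathrm{OS})\qquad p_d={}^*S(Su_d-z),\qquad |p_d|\le\alpha\ \text{ on }\overline\omega_c,\qquad \operatorname{supp}u_d^{\pm}\subset\{p_d=\mp\alpha\}.$$

By the maximum principle, $u_0\ne0$ if and only if $\alpha<\alpha_0:=\max_\Sigma|{}^*Sz(\cdot,0)|$.

**Proposition 2.1.** *For small $d\ge0$, the minimizer is unique. It is supported in $\{t=d\}$, at a distance at least $c$ from $\partial\Omega$. Moreover, $u_d\rightharpoonup^\star u_0$ and $\|p_d-p_0\|_\infty\le Cd^{1/4}$.*

*Proof.* Comparison with $u=0$ bounds $u_d$ in $\mathcal M$ and $p_d$ in $C^{0,1/2}(\overline\Omega)$. Since $p_d$ vanishes on $\partial\Omega$ and is harmonic in $\omega_c$, this bound and the strong maximum principle give the claims about the support.

The observation $Su_d$ is unique by strict convexity. Suppose that a measure with compact support in $\Omega\cap\{t=d\}$ lies in the kernel of $S$. Its state vanishes for $t<d$ by analyticity. It is therefore harmonic in $\omega_c$ with zero trace, and vanishes by reflection and the maximum principle. This proves uniqueness.

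By (OS) and the Hölder bound,

$$\|S(u_d-u_0)\|^2=-\alpha\|u_d\|-\langle u_d,p_0\rangle-\alpha\|u_0\|-\langle u_0,p_d\rangle\le Cd^{1/2}.$$

This gives the estimate for $p_d$. Together with the injectivity just proved, it identifies every weak-$\star$ limit of $u_d$ as $u_0$. ∎

Replacing $z$ by $-z$ changes the sign of $u_d$, so it suffices to study positive sources. They lie at zeros of

$$P_d(x)=\alpha+p_d(x,d)\ge0 .$$

We often omit the index $d$. For $s>0$, put $\varrho=(|x|^2+s^2)^{1/2}$ and

$$K(x,s)=\frac1{16\pi}\begin{cases}-\operatorname{Re}\big[(s-ix)^2\log(s-ix)\big],&n=2,\\ s\log(s+\varrho)-\varrho,&n=3.\end{cases}$$

This function is harmonic and extends continuously to $s=0$. The function $\Phi=4\partial_s^2K$ is a radial fundamental solution of $-\Delta$ in $\mathbb R^n$, and $\Pi_s=-8\partial_s^3K(\cdot,s)$ is the Poisson kernel of the half-space.

**Lemma 2.2.** *Let $D'\Subset D\Subset\Sigma$ be balls, let $z$ be analytic on $D$, and set $u=u_d|_D$ and $V(\cdot,s)=K(\cdot,s)*u$. For small $d\ge0$,*

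$$P_d=V(\cdot,h)+f_d\quad\text{on }D', \tag{2.1}$$

*where the $f_d$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $\overline{D'}$.*

*Proof.* Let $Y(x,t)=(\Phi(\cdot,d-t)*u)(x)$ and

$$q(x,t)=\begin{cases}V(x,d-t)+2t\,V_s(x,d-t),&t<0,\\ V(x,d+t),&t\ge0.\end{cases}$$

For $d>0$, the function $q$ is $C^1$ across $t=0$ and satisfies $-\Delta q=\chi_{\{t<0\}}Y$. Passing to the limit with $u$ fixed gives the same equation for $d=0$.

The function $y_d-Y$ is harmonic and uniformly bounded on a fixed neighborhood of $\overline{D'}\times\{0\}$. Hence $y_d-Y-z$ has a uniformly bounded holomorphic extension to a fixed complex neighborhood. The Cauchy–Kovalevskaya theorem gives a uniformly bounded solution of

$$-\Delta w=y_d-Y-z,\qquad w=w_t=0\ \text{ on }t=0,$$

on a smaller fixed neighborhood. There $p_d-q-\chi_{\{t<0\}}w$ is harmonic and uniformly bounded. Its restriction to $t=d$ is $f_d-\alpha$. ∎

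For $d>0$, it follows from (2.1) and the formula for $K$ that

$$P\text{ is holomorphic and }|P|\le C\quad\text{on }\{x+iv:\ x\in D',\ |v|<h\}. \tag{2.2}$$

We can recover $u$ from this extension. Let $\mu_s$ be the measure on $\{|v|<s\}\subset\mathbb R^m$ with density $1/2$ if $m=1$, and with density $(2\pi)^{-1}(s^2-|v|^2)^{-1/2}$ if $m=2$. It is positive and has mass $s$.

**Corollary 2.3.** *There are smooth real functions $\rho_h=\Pi_{2h}*u+O(h)$ on $D'$ such that, for all $\psi\in C_c^\infty(D')$,*

$$\int\psi\,du=\int\psi\rho_h\,dx+16\iint\Delta^2\psi(x)\,P(x+iv)\,dx\,d\mu_h(v). \tag{2.3}$$

*Proof.* The harmonic function with analytic Cauchy data $(0,\varphi)$ on $s=0$ is $\int\varphi(x+iv)\,d\mu_s(v)$. This is the solution formula for the wave equation at imaginary time, and both sides have the expansion $\sum_k s^{2k+1}(-\Delta)^k\varphi/(2k+1)!$.

The harmonic function $(\Pi_{h-s}-\Pi_{h+s})*u$ has Cauchy data $(0,16\Delta^2V(\cdot,h))$. By analyticity in $s$,

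$$\Pi_{h-s}*u=\Pi_{h+s}*u+16\int\Delta^2(P-f)(\cdot+iv)\,d\mu_s(v),\qquad 0<s<h.$$

The term containing $f$ is $O(h)$. Test with $\psi$, integrate by parts in the term containing $P$, and let $s\uparrow h$ using (2.2). ∎

Define $\Lambda$ as the set of points of $\Sigma$ near which $z$ is analytic and $u_0$ has a continuous non-vanishing density $\rho_0$. Let $x_0\in\Lambda$ with $\rho_0(x_0)>0$, and let $D$ be a small ball around $x_0$. Then $P_0=0$ on $D$. By Proposition 2.1, for small $d$,

$$u\ge0\quad\text{and}\quad 0\le P\le Ch^{1/4}\quad\text{on }D. \tag{2.4}$$

For each small $r$, we also have $u(B_r(x_0))\ge cr^m$ for small $d$, with $c$ independent of $r$. Therefore

$$\Pi_s*u\ge c\,s/r\quad\text{on }B_r(x_0),\qquad 0<s\le r. \tag{2.5}$$

In particular, $\rho_h\ge h$ on a fixed neighborhood of $x_0$.

**Proposition 2.4.**

*(i) If $P_0=0$ and $z$ is analytic on an open set, then $u_0$ has an analytic density there. Hence $\Lambda\neq\emptyset$ if $z$ is analytic at an interior point of $\operatorname{supp}u_0\subset\Sigma$.*

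*(ii) Let $z$ be analytic on $\Sigma$ and $u_0\ne0$. If $n=2$, or if $n=3$ and $\Omega$ and $z$ are invariant under rotations about the $t$-axis, then $u_0$ has no atoms and $\Lambda\ne\emptyset$.*

*Proof.* (i) By (2.1), the boundary value $V(\cdot,0)=-f_0$ is analytic. The harmonic function $V$ therefore continues across $s=0$, and $u$ has the density $-8\partial_s^3V(\cdot,0)$.

(ii) We work in a ball $D$ on which $u\ge0$. From (2.1),

$$\Delta P_0=-\tfrac14\Phi(\cdot,0)*u+\Delta f_0,\qquad \Delta^2P_0(x)=-c_n\int\frac{du(\xi)}{|x-\xi|^n}+\Delta^2f_0(x), \tag{2.6}$$

with $c_n>0$. The second formula holds off the support of $u$.

Set $r=x$ for $n=2$ and $r=|x|$ for $n=3$. In the latter case, $u_0$ and $P_0$ are radial by uniqueness. If $u$ charged a single value of $r$, the lower semicontinuous function $\Phi(\cdot,0)*u$ would be infinite there. Then $\Delta P_0\le-1$ near a minimum of $P_0$, which is impossible. In particular, $u_0$ has no atoms, and (2.1) gives $P_0\in C^1$.

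Assume now that $u\neq0$. For $u$-almost every $x_0$, we have $\liminf_{\varepsilon\to0}\varepsilon^{-m}u(B_\varepsilon(x_0))>0$. Fix such a point $x_0\ne0$. By (2.6), $\Delta^2P_0<0$ at all points near $x_0$ where $P_0>0$.

Suppose that $P_0>0$ between two zeros $r=a$ and $r=b$ near $x_0$. The function $r^{m-1}P_0'$ vanishes at $a$ and $b$, and takes a positive value followed by a negative one. By the mean value theorem, $\Delta P_0$ takes the signs $+,-,+$ in this order. Hence $r^{m-1}(\Delta P_0)'$ takes the signs $-,+$, and $\Delta^2P_0>0$ somewhere. This is a contradiction.

The zero set of $P_0$ near $x_0$ is thus an interval in $r$. Its interior carries mass, and (i) applies. ∎

*Remark 2.5 (Non-negative controls).* If only $u\ge0$ is admitted, the constraint in (OS) becomes $p_d\ge-\alpha$, see [4, Rem. 2.5]. All results and proofs in this paper remain valid, with $\alpha_0=\sup_\Sigma{}^*Sz(\cdot,0)$ and with $\{p_0=-\alpha\}$ in place of $\{|p_0|=\alpha\}$.

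## 3 LOWER BOUND

We take a point of $\Lambda$ with $\rho_0>0$ as the origin. Fix $r\le1$ so small that (2.2)–(2.4) and $\rho_h\ge h$ hold on $B_{2r}$. Let $\eta\in C_c^\infty(B_r)$ satisfy $0\le\eta\le1$ and $\eta=1$ on $B_{r/2}$.

For holomorphic $A$, $|v|<h$ and $0\le\sigma\le1$, integration by parts gives

$$\begin{aligned}&\frac{d}{d\sigma}\int\Delta^2\big[\eta^2(x)A(x-i\sigma v)\big]P(x+i(1-\sigma)v)\,dx\\ &\qquad=i\int\Delta^2\big[(v\cdot\nabla\eta^2)(x)A(x-i\sigma v)\big]P(x+i(1-\sigma)v)\,dx.\end{aligned} \tag{3.1}$$

The right-hand side only involves points with $|x|\ge r/2$. We use this identity to improve (2.4) to an exponential bound.

**Lemma 3.1.** *There is $\varepsilon>0$ with the following property. If $1\le\lambda\le\varepsilon/h$ and $\lambda^4\sup_{B_r}P\le\varepsilon$, then $P\le Ch^{-C}e^{-c\lambda}$ on $B_{r/8}$.*

*Proof.* Put $\phi(\zeta)=e^{-\lambda\,\zeta\cdot\zeta/2}$ and $X=\int\eta^2\phi^2P\,dx$. We write $E$ for any quantity bounded in modulus by $Ch^{-C}e^{-\lambda r^2/4}$. Since $P$ vanishes on the support of $u$, the choice $\psi=\eta^2\phi^2P$ in (2.3) gives

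$$hX\le-16\int\operatorname{Re}\mathcal I(v)\,d\mu_h(v),\qquad \mathcal I(v)=\int\Delta^2[\eta^2\phi^2P](x)\,P(x+iv)\,dx. \tag{3.2}$$

A subscript $v$ will denote evaluation at $x+iv/2$. Integrate (3.1) with $A=\phi^2P$ over $0\le\sigma\le1/2$. By (2.2) and Cauchy's estimates,

$$\mathcal I(v)=\int\eta^2\,\overline{\phi_v^2P_v}\;\Delta^2P_v\,dx+E.$$

Set $w=\eta\phi_vP_v$ and

$$L=\phi_v\Delta^2\phi_v^{-1}=\Big(\sum_j\big(\partial_j+\lambda(x_j+iv_j/2)\big)^2\Big)^2 .$$

We have $\overline{\phi_v}/\phi_v=e^{i\lambda x\cdot v}$, and the commutator of $L$ and $\eta$ is supported in $|x|\ge r/2$. Hence

$$\mathcal I(v)=\int e^{i\lambda x\cdot v}\,\overline w\,Lw\,dx+E.$$

On $B_r$, the coefficients of the terms of order $k\le3$ in $L$ are $O(\lambda^{4-k})$, and so are their derivatives. Also $|\lambda v|\le\varepsilon\le1$, so $\cos(\lambda x\cdot v)\ge1/2$. Integration by parts, interpolation and Young's inequality yield, with norms in $L^2(\mathbb R^m)$,

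$$\begin{aligned}\operatorname{Re}\mathcal I(v)&\ge\tfrac12\|\Delta w\|^2-C\sum_{j,k\le2,\ j+k\le3}\lambda^{4-j-k}\|\nabla^jw\|\|\nabla^kw\|-|E|\\ &\ge\tfrac14\|\Delta w\|^2-C\lambda^4\|w\|^2-|E|.\end{aligned} \tag{3.3}$$

To estimate $\|w\|$, observe that

$$\frac d{d\sigma}\Big[e^{\sigma v\cdot\xi}\int\eta\,(\phi P)(x+i\sigma v)e^{-ix\cdot\xi}dx\Big]=-ie^{\sigma v\cdot\xi}\int(v\cdot\nabla\eta)\,(\phi P)(x+i\sigma v)e^{-ix\cdot\xi}dx.$$

For $|\xi|\le1/h$, this gives $|\widehat w(\xi)|\le C|\widehat{\eta\phi P}(\xi)|+Ce^{-\lambda r^2/8}$. The remaining frequencies are controlled by $\Delta w$, so Plancherel's theorem implies

$$\|w\|^2\le CX\sup_{B_r}P+h^4\|\Delta w\|^2+|E|.$$

For small $\varepsilon$, (3.3) now gives $\operatorname{Re}\mathcal I(v)\ge-C\varepsilon X-|E|$. Since $\mu_h$ is positive with mass $h$, (3.2) yields $X\le|E|$ after a further decrease of $\varepsilon$. Thus

$$\int_{B_{r/4}}P\,dx\le Ch^{-C}e^{-3\lambda r^2/16}.$$

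The pointwise bound follows because $P\ge0$ and $|\nabla P|\le C/h$. ∎

**Corollary 3.2.** *For every compact subset of $\Lambda$, there is $c>0$ such that $\alpha-e^{-c/h}\le|p_d(\cdot,d)|\le\alpha$ on this set for small $d$.*

*Proof.* By (2.4), Lemma 3.1 applies with $\lambda=h^{-1/20}$. It gives $P\le h^4$ on $B_{r/8}$ for small $h$. We can therefore apply it again, on $B_{r/8}$, with $\lambda=\varepsilon/h$. A finite covering completes the proof. ∎

**Theorem 3.3.** *Let $n\in\{2,3\}$ and let $O\subset\Lambda$ be open and non-empty. Then, for small $d$,*

$$\#(O\cap\operatorname{supp}u_d)\ge c\,d^{-2(n-1)}.$$

*In particular, $N(d)\ge c\,d^{-2(n-1)}$ in the cases of Proposition 2.4 (ii).*

*Proof.* We may assume that $B_{2r}\subset O$ and that $P\le e^{-c_1/h}$ on $B_r$. Set $\lambda=4c_1/(r^2h)$, $\ell=r/4$ and $M=\lfloor\delta h^{-2}\rfloor$, where $\delta>0$ is chosen below. Consider

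$$T(x)=\sum_{k\in\{0,\dots,M\}^m}a_ke^{2\pi ik\cdot x/\ell},\qquad\sum|a_k|^2=1.$$

Let $A$ be the entire extension of $e^{-\lambda|x|^2}|T(x)|^2$, and put $\psi=\eta^2A\ge0$. Integration over the period cell $[-\ell/2,\ell/2]^m$, on which $|x|^2\le r^2/32$, gives

$$\int\psi\rho_h\,dx\ge h\ell^me^{-c_1/(8h)}.$$

For $x\in B_r$ and $|v|\le h$, the derivatives of $A$ of order at most four at $x+iv$ are bounded by $Ch^{-C}e^{C\delta/h}e^{-\lambda|x|^2}$. Integrate (3.1) over $0\le\sigma\le1$. At $\sigma=1$, the function $P$ is evaluated at real points, where it is at most $e^{-c_1/h}$. On the support of $\nabla\eta$, the Gaussian obeys the same bound. The last term in (2.3) is therefore at most $Ch^{-C}e^{(C\delta-c_1)/h}$ in modulus.

For small fixed $\delta$ and small $h$, we obtain $\int\psi\,du>0$ for every such $T$. No non-zero element of this space of dimension $(M+1)^m$ can thus vanish on $B_r\cap\operatorname{supp}u$. This set must contain at least $(M+1)^m$ points. ∎

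## 4 ASYMPTOTICS IN THE PLANE

In this section, $n=2$, the target is analytic on $\Sigma$, and $u_0\ne0$.

Cover the compact set $\{x\in\Sigma:|p_0(x,0)|=\alpha\}$ by finitely many disjoint open intervals $J\Subset\Sigma$. We choose them so that their endpoints lie outside this set and exactly one of the values $\pm\alpha$ is attained on each. For small $d$, they contain all sources.

Fix one such $J$, with the value $-\alpha$, and let $[a,b]$ be the convex hull of the zeros of $P_0$ in $J$. We apply Lemma 2.2 with $D=J$ and $D'\supset[a,b]$. The function $P$ is analytic and not identically zero, so

$$u=\sum_{j=1}^N\gamma_j\delta_{x_j},\qquad\gamma_j>0,\qquad\max_j\operatorname{dist}(x_j,[a,b])\to0 .$$

On a fixed complex rectangle $U\supset[a,b]$, we have $f_d\to f_0$ locally uniformly by Vitali's theorem. The third derivative of $P$ continues meromorphically to $U$:

$$Q(\zeta):=16\pi P'''(\zeta)=\sum_j\gamma_j\Big(\frac1{\zeta-x_j+ih}+\frac1{\zeta-x_j-ih}\Big)+16\pi f_d'''(\zeta). \tag{4.1}$$

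Locally uniformly in $U\setminus[a,b]$, it converges to

$$Q_0(\zeta)=2\int_J\frac{du_0(\xi)}{\zeta-\xi}+16\pi f_0'''(\zeta).$$

This limit is not identically zero. Otherwise $u_0|_J=0$ by Stieltjes inversion, and $P_0=c(x-a)^2$ near $a$. By analyticity, this formula would hold up to the nearest point of $\operatorname{supp}u_0$. That point differs from $a$ and is a critical point of $P_0\in C^1$, which is impossible.

We next factor out the poles and almost all zeros of $Q$. We may assume $N\ge2$, since bounded $N$ contributes nothing to the limits below. As $P\ge0$, the polynomial $E_0=\prod_j(\zeta-x_j)^2$ divides $P$. Rolle's theorem gives monic polynomials $E_k$ of degree $2N-k$, $k=1,2,3$, such that $E_k$ divides $P^{(k)}$ and its zeros weakly interlace those of $E_{k-1}$.

By interlacing, each $E_k/E_{k-1}$ is the Cauchy transform of a probability measure on the convex hull of the $x_j$. Hence $R=E_3/E_0$ satisfies, for $x+is\in U$ with $s>0$,

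$$cs^3\le|R(x+is)|\le s^{-3},\qquad\arg R(x+is)=-\pi(\Pi_s*\sigma_h)(x), \tag{4.2}$$

with a function $0\le\sigma_h\le3$. Define

$$\Psi(\zeta)=\prod_{j=1}^N\Big(1+\frac{h^2}{(\zeta-x_j)^2}\Big),\qquad G=\frac{Q\Psi}{R}. \tag{4.3}$$

By construction, $G$ is holomorphic in $U$.

**Proposition 4.1.** *We have $N\le Ch^{-2}$.*

*Proof.* Choose a rectangle $U'$ with $[a,b]\subset U'\Subset U$ and $Q_0\ne0$ on $\partial U'$. Along $\partial U'$, the winding numbers of $\Psi$ and $R$ are $0$ and $-3$. For small $h$, the function $G$ thus has a fixed number

$$\kappa=3+\operatorname{wind}(Q_0,\partial U') \tag{4.4}$$

of zeros $\xi_1,\dots,\xi_\kappa$ in $U'$. Since $(x_j+ih)^2+(x_j-ih)^2-2x_j^2=-2h^2$, the residue theorem gives

$$2Nh^2=\frac1{2\pi i}\oint_{\partial U'}\zeta^2\Big(\frac{Q'}Q-\frac{R'}R\Big)d\zeta-\sum_{l=1}^\kappa\xi_l^2 .$$

Near $\partial U'$, the functions $Q$ and $R$ are uniformly bounded above and away from zero. The right-hand side is therefore bounded. ∎

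Given any sequence $h\to0$, we can now pass to a subsequence along which

$$\nu_h:=h^2\sum_j\delta_{x_j}\rightharpoonup^\star\nu,\qquad\sigma_h\rightharpoonup^\star\sigma,\qquad R\to R_0\ \text{ off }[a,b].$$

We also arrange that each $\xi_l$ converges and that each $\operatorname{Im}\xi_l/h$ converges in $[-\infty,\infty]$.

Taylor's formula for a second difference gives, away from the segments $[x_j-ih,x_j+ih]$,

$$\log\Psi(\zeta)=\int_{-1}^1(1-|s|)\int\frac{d\nu_h(\xi)}{(\zeta+ish-\xi)^2}\,ds. \tag{4.5}$$

Hence $\Psi\to\Psi_0=\exp\int(\zeta-\xi)^{-2}d\nu(\xi)$ off $[a,b]$, and

$$\arg\Psi_0(x+is)=\pi(\Pi_s*\nu)'(x),\qquad s>0. \tag{4.6}$$

By the maximum principle, $G$ converges on $\overline{U'}$ to a holomorphic extension $G_0$ of $Q_0\Psi_0/R_0$. Thus $G$ is the product of $\prod_l(\zeta-\xi_l)$ and a function that converges to a zero-free limit.

Let $I\subset J$ be a component of $\Lambda$. On $I$ we have $P_0'''=0$, so $Q_0(x+i0)=-2\pi i\rho_0(x)$. Letting $s\downarrow0$ in (4.6), we obtain for a suitable branch

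$$\pi\nu'=\arg G_0(\cdot+i0)-\pi\sigma+\pi/2\quad\text{on }I. \tag{4.7}$$

In particular, $\nu$ has a locally Lipschitz density on $I$, which we denote by $\nu(x)$. The next lemma shows that this density describes the sources down to the scale $h$.

**Lemma 4.2.** *Let $x_h\to x\in I$ and $\beta_h=h\sum_j\delta_{(x_j-x_h)/h}$. Then $\int\varphi\,d\beta_h\to\nu(x)\int\varphi\,d\xi$ for every continuous $\varphi$ with $|\varphi(\xi)|\le C/(1+\xi^2)$.*

*Proof.* Put

$$\tilde\nu_h=\int_{-1}^1(1-|s|)\,\Pi_{(2+s)h}*\nu_h\,ds,\qquad\Theta=\int_{-1}^1(1-|s|)\,\Pi_{2+s}\,ds.$$

By (4.5), $\pi\tilde\nu_h'=\arg\Psi(\cdot+2ih)$. On any compact interval $I_0\subset I$, (4.1) and (2.5) give

$$\operatorname{Im}Q(\cdot+2ih)=-\pi(\Pi_h+\Pi_{3h})*u+O(h)<0.$$

The arguments of $Q$, $R$ and $G$ therefore all have bounded oscillation on $I_0+2ih$. By (4.3), so has $\tilde\nu_h'$ on $I_0$. Since $\tilde\nu_h\ge0$ has bounded integral, these functions are uniformly Lipschitz on $I_0$. They thus converge to $\nu$ locally uniformly in $I$.

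Now $(\Theta*\beta_h)(\xi)=\tilde\nu_h(x_h+h\xi)$. Hence $\beta_h$ has uniformly bounded mass on unit intervals in $\{|\xi|\le c/h\}$. Its total mass is at most $C/h$, so for $M\ge1$,

$$\int_{|\xi|>M}\xi^{-2}\,d\beta_h\le C/M+Ch .$$

Every vague limit $\beta$ therefore has bounded mass on unit intervals and satisfies $\Theta*\beta=\nu(x)$.

The function $\Theta$ has integral one and a strictly positive Fourier transform. By Wiener's theorem [12, Ch. 9], convolution with an integrable function whose Fourier transform has no zeros is injective on $L^\infty$. Applied to mollifications of $\beta-\nu(x)\,d\xi$, this gives $\beta=\nu(x)\,d\xi$. The tail estimate completes the proof. ∎

We shall use two facts about subharmonic functions on a connected open set [9, Th. 4.1.9]. A sequence that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function. If it converges in $L^1_{\rm loc}$ to a continuous function $H$, then it is at most $H+o(1)$ on compact sets.

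Fix $\theta\in(0,1)$ different from the limits of all $\operatorname{Im}\xi_l/h$. The function

$$F=P\Psi=(P/Q)\,GR$$

is holomorphic in $U\cap\{|\operatorname{Im}\zeta|<h\}$ and non-negative on the real axis.

**Lemma 4.3.** *We have $\nu>0$ on $I$. On every compact interval $I_0\subset I$,*

$$\frac{P}{P'''}(x+i\theta h)=-i\Big(\frac{h^2}{2\pi\nu(x)}\Big)^3(1+o(1))\quad\text{uniformly}, \tag{4.8}$$

*and*

$$\int_{I_0}\int_0^{\theta h}\big|\log|F(x+is)|\big|\,ds\,dx\to0. \tag{4.9}$$

*Proof.* Let $x_h\to x\in I$. We write $\zeta=x_h+h\tau$ with $|\operatorname{Im}\tau|<1$ and set

$$H(\tau)=-2\pi\nu(x)(1-|\operatorname{Im}\tau|).$$

The functions

$$-h\log|\Psi(\zeta)|=-\int\log\big|1+(\tau-\xi)^{-2}\big|\,d\beta_h(\xi)$$

are subharmonic in $\tau$ and locally uniformly bounded above. We have

$$\int_{\mathbb R}\log\big|1+(\xi+is)^{-2}\big|\,d\xi=\pi\big(|s+1|+|s-1|-2|s|\big).$$

By Lemma 4.2, these functions converge to $H$ locally uniformly off the real axis, and hence in $L^1_{\rm loc}$.

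By (4.2) and the factorization of $G$, we have $h\log|GR|\to0$ in $L^1_{\rm loc}$. By the choice of $\theta$, this convergence is locally uniform in a band $|\operatorname{Im}\tau-\theta|<2\delta$ contained in $0<\operatorname{Im}\tau<1$. Thus $h\log|Q|\to H$ in $L^1_{\rm loc}$, and locally uniformly in the band. There the functions are harmonic, and differentiation gives

$$h^2\,Q'(\zeta)/Q(\zeta)\to-2\pi i\nu(x). \tag{4.10}$$

Corollary 3.2, the bound (2.2) and the two-constants theorem give $|P|\le Ce^{-c/h}$ on compact subsets of the $\tau$-strip. By Cauchy's estimates, $Q$ satisfies a bound of the same form. Hence $\nu(x)>0$.

By Lemma 4.2, the number of sources within distance $h$ of $x_h$ now tends to infinity. So $P$, $P'$ and $P''$ have real zeros within this distance. Integrate the bound $|Q|\le e^{(H+o(1))/h}$ from these zeros, first along the real axis and then vertically. This gives, locally uniformly in $\tau$,

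$$h\log|P^{(k)}(\zeta)|\le H(\tau)+o(1),\qquad k=0,1,2. \tag{4.11}$$

Let $\zeta=x_h+i\theta h$, and apply Taylor's formula at the point $\zeta-i\delta h$. By (4.11), the Taylor polynomial of degree two is exponentially small compared with $P'''(\zeta)$. Therefore

$$\frac{P(\zeta)}{P'''(\zeta)}=-\frac i2\int_0^{\delta h}s^2\,\frac{Q(\zeta-is)}{Q(\zeta)}\,ds+O(e^{-c/h}).$$

By (4.10), the quotient in the integral is $\exp(-(2\pi\nu(x)+o(1))s/h^2)$. Substituting $s=h^2s'$ and using dominated convergence proves (4.8) along $x_h$. Uniformity follows because this sequence was arbitrary.

Finally, $h\log|F|$ is subharmonic in $\tau$. By (4.11) and the limit of $h\log|\Psi|$, its positive part tends to zero in $L^1_{\rm loc}$. It is thus at most $o(1)$ on compact sets. By (4.8), it tends to zero at $\tau=i\theta$. By the sub-mean inequality, every $L^1_{\rm loc}$ limit is then a non-positive subharmonic function that vanishes near $i\theta$, and so vanishes identically. Hence $h\log|F|\to0$ in $L^1_{\rm loc}$. In the original variables,

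$$\int_{x_h}^{x_h+h}\int_0^{\theta h}\big|\log|F|\big|\,ds\,dx=o(h),$$

again uniformly in $x_h\in I_0$. Summing over $O(1/h)$ intervals gives (4.9). ∎

The non-negativity of $F$ now restricts the slope of $\nu$ to a discrete set. The argument is a form of Littlewood's lemma for counting zeros in a rectangle [13, §3.8].

**Proposition 4.4.** *On $I$, the derivative $\nu'$ agrees almost everywhere with a non-increasing function whose values are odd integers.*

*Proof.* Fix a compact interval $I_0\subset I$. By (4.8), there is a continuous argument $A_h(x)$ of $F(x+i\theta h)$ on $I_0$ with

$$A_h=-\pi/2+\arg G(\cdot+i\theta h)+\arg R(\cdot+i\theta h)+o(1).$$

By (4.2), the term containing $R$ converges weakly to $-\pi\sigma$.

Consider a zero $\xi_l$ of $G$ with real limit. The function $\arg(x+i\theta h-\xi_l)$ tends to a step function. Its jump is $-\pi$ if $\xi_l$ lies below the line $\operatorname{Im}\zeta=\theta h$, and $+\pi$ if it lies above. The corresponding jump in $\arg G_0(\cdot+i0)$ is always $-\pi$. Comparison with (4.7) therefore gives

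$$A_h\rightharpoonup\pi(\nu'-1)+2\pi Z \tag{4.12}$$

for a non-decreasing integer-valued function $Z$.

Put $L_h(x)=\int_0^{\theta h}\log|F(x+is)|\,ds$. This function is continuous and piecewise $C^1$. By the Cauchy–Riemann equations, $L_h'(x)$ is the increase of $\arg F$ from $x$ to $x+i\theta h$, except at the finitely many $x$ for which this segment contains a zero. At all other points $F(x)>0$, and so

$$L_h'=A_h+2\pi Z_h$$

with $Z_h$ integer-valued. By the argument principle and symmetry under conjugation, $2(Z_h(x')-Z_h(x))$ is the number of zeros of $F$ in $[x,x']\times[-\theta h,\theta h]$. Hence $Z_h$ is non-decreasing.

By (4.9), $L_h'\to0$ in distributions. By (4.12), $Z_h\to(1-\nu')/2-Z$ in distributions. Monotone functions that converge in distributions are locally bounded, so Helly's theorem shows that the limit is non-decreasing and integer-valued. The same is then true of $(1-\nu')/2$. ∎

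**Theorem 4.5.** *Let $n=2$, let $z$ be analytic on $\Sigma$, and let $0<\alpha<\alpha_0$. Then, with $I$ running through the components of $\Lambda$,*

$$0<\frac1{16}\sum_I|I|^2\le\liminf_{d\to0}d^2N(d)\le\limsup_{d\to0}d^2N(d)<\infty .$$

*Proof.* The first inequality is Proposition 2.4, and the last is Proposition 4.1. For $x\in I$, Proposition 4.4 shows that either $\nu'\ge1$ to the left of $x$ or $\nu'\le-1$ to the right of $x$. Since $\nu\ge0$, it follows that $\nu(x)\ge\operatorname{dist}(x,\partial I)$. Every subsequential limit thus gives $I$ a mass of at least $|I|^2/4$. It remains to recall that $h^2=4d^2$. ∎

For the matching upper bound, we need the behavior of $u_0$ at the ends of its support. It has the square-root structure familiar from logarithmic equilibrium measures, cf. [5].

**Lemma 4.6.** *Suppose that $a<b$ and $P_0=0$ on $[a,b]$. Then $W(\zeta)=Q_0(\zeta)\sqrt{(\zeta-a)(\zeta-b)}$, where the root behaves like $\zeta$ at infinity, extends holomorphically to $U$. On $(a,b)$,*

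$$W(x)=2\pi\rho_0(x)\sqrt{(x-a)(b-x)}.$$

*Proof.* By Proposition 2.4, $u_0$ has an analytic density $\rho_0$ on $(a,b)$, and $Q_0(x\pm i0)=\mp2\pi i\rho_0(x)$. The two boundary values of $W$ therefore agree with the stated expression, and $W$ continues across $(a,b)$.

Near $a$, we have $|W(\zeta)|\le C|\zeta-a|^{1/2}/|\operatorname{Im}\zeta|$. The sub-mean inequality for $|W|^{1/2}$ on the disc of radius $|\zeta-a|/2$ around $\zeta$ improves this to $|W(\zeta)|\le C|\zeta-a|^{-1/2}$. The singularity at $a$ is thus removable, and so is the one at $b$. ∎

We say that $u_0$ is *strictly complementary* if $\{x\in\Sigma:|p_0(x,0)|=\alpha\}$ is a finite union of disjoint intervals $[a_i,b_i]$ with $a_i<b_i$, and

$$\inf_{a_i<x<b_i}|\rho_0(x)|\sqrt{(x-a_i)(b_i-x)}>0\quad\text{for each }i.$$

The last condition means that the function $W$ of Lemma 4.6 has no zero on $[a_i,b_i]$.

**Theorem 4.7.** *Under the assumptions of Theorem 4.5, let $u_0$ be strictly complementary. Then, as $d\to0$,*

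$$d^2\sum_{x\in\operatorname{supp}u_d}\delta_x\ \rightharpoonup^\star\ \frac14\sum_i\max\{0,\min\{x-a_i,b_i-x\}\}\,dx,$$

*and*

$$d^2N(d)\to\frac1{16}\sum_i(b_i-a_i)^2 .$$

*Proof.* Choose the intervals $J$ so that each contains exactly one $[a_i,b_i]=[a,b]$. Choose $U'$ so that $W$ has no zero in $\overline{U'}$. The winding number of $Q_0$ is then $-1$, and (4.4) gives $\kappa=2$. Since $Q_0\Psi_0/R_0$ has no zero in $\overline{U'}\setminus[a,b]$, the two zeros $\xi_1^0,\xi_2^0$ of $G_0$ lie in $[a,b]$.

We claim that

$$\Psi_0(\zeta)=(\zeta-\xi_1^0)(\zeta-\xi_2^0)\,R_0(\zeta)\sqrt{(\zeta-a)(\zeta-b)}.$$

The quotient of the two sides is holomorphic off $[a,b]$ and tends to $1$ at infinity. In $U'$, it equals $G_0/\big(W\,(\zeta-\xi_1^0)(\zeta-\xi_2^0)\big)$, which is holomorphic. Liouville's theorem proves the claim.

It follows that $\arg\Psi_0$ is bounded in the upper half-plane. By (4.6), $\nu$ has a Lipschitz density on all of $\mathbb R$, which must vanish at $a$ and $b$. Taking boundary arguments on $(a,b)$ gives

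$$\nu'(x)=\#\{l:\xi_l^0>x\}-\sigma(x)+\tfrac12\in\big[-\tfrac52,\tfrac52\big].$$

By Proposition 4.4, $\nu'$ is non-increasing and takes only the values $\pm1$. Hence $\nu(x)=\min\{x-a,b-x\}$ on $[a,b]$. This limit does not depend on the subsequence, and both assertions follow. ∎

## 5 EXAMPLES

Strict complementarity holds when the control has just been switched on at a non-degenerate point.

**Proposition 5.1.** *Let $n=2$ and let $z$ be analytic on $\Sigma$. Suppose that $|{}^*Sz(\cdot,0)|$ attains its maximum $\alpha_0>0$ at a single point $x_*$ and has non-zero second derivative there. Then, for all $\alpha<\alpha_0$ close to $\alpha_0$, the control $u_0$ is strictly complementary and its support is one interval.*

*Proof.* We may assume ${}^*Sz(x_*,0)=\alpha_0$. By (OS), $\|Su_0\|^2\le(\alpha_0-\alpha)\|u_0\|$. As $\alpha\uparrow\alpha_0$, we thus have $p_0\to-{}^*Sz$ uniformly. The set where $|p_0(\cdot,0)|=\alpha$ shrinks to $x_*$, the control is non-negative, and its mass $M$ tends to zero.

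The bounds in Lemma 2.2 are uniform for these $\alpha$. By Vitali's theorem, $f_0''\ge c>0$ on a fixed neighborhood of $x_*$.

Let $[a,b]$ be the convex hull of the zeros of $P_0$. Its length $\ell$ tends to zero, and it is positive because $u_0$ has no atoms. By (2.6),

$$0=P_0'(b)-P_0'(a)\ge c\ell-CM\ell\log(1/\ell),$$

so $M\ge c/\log(1/\ell)$. At points of $[a,b]$ where $P_0>0$, (2.6) now gives $P_0''''\le-cM\ell^{-2}+C<0$. As in Proposition 2.4, there are no such points.

Lemma 4.6 therefore applies. On the circle $|\zeta-a|=\sqrt\ell$, the definition of $Q_0$ gives $W=2M+O(\sqrt\ell)$. By the maximum principle, the same holds on $[a,b]$. Since $M/\sqrt\ell\to\infty$, the function $W$ is positive there. ∎

Consider now the homogeneous illumination target $z\equiv1$ of [4, §5], with $\Omega$ the unit ball. By reflection symmetry, ${}^*Sz(\cdot,0)$ is half the trace of the solution of $-\Delta w=1$, $w|_{\partial\Omega}=0$. Thus

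$${}^*Sz(x,0)=\frac{1-|x|^2}{4n},\qquad\alpha_0=\frac1{4n}.$$

In the disc, $N(d)$ has exact order $d^{-2}$ for every $0<\alpha<1/8$, and Theorem 4.7 applies when $\alpha$ is close to $1/8$. In the three-dimensional ball, $N(d)\ge c\,d^{-4}$ for every $0<\alpha<1/12$. These statements hold with or without the constraint $u\ge0$. No fixed penalty keeps the number of sources bounded unless it switches the limit control off.

*Remark 5.2 (Nearly optimal controls).* The growth of $N(d)$ is a property of the exact minimizer. Following Maurey's sampling argument [11], draw $k$ independent points from $|u_d|/\|u_d\|$, and give each the weight $\pm\|u_d\|/k$ according to the sign of $u_d$. The resulting control has mean $u_d$ and norm at most $\|u_d\|$. Its expected cost exceeds the minimum by at most $\|S\|^2\|u_d\|^2/(2k)\le C/k$, uniformly in $d$.

## 6 CONCLUSION

The sparsity of optimal controls in measure space cannot be strengthened to a bound on the number of sources that is uniform in the gap, nor to one source per resolution cell. For the Laplacian, a flat gap and a target analytic along the interface, the order in the plane is $d^{-2}$ whenever the limit control is non-zero. Under strict complementarity, the constant and the distribution of the sources are explicit. By Corollary 3.2, the adjoint state stays exponentially close to its bound between the sources in the interior of $\Lambda$, so identifying them from its values requires very high precision.

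In three dimensions we have only a lower bound, and we have not shown that $\Lambda\neq\emptyset$ for general non-symmetric data. Curved interfaces and operators with convection or absorption, which occur in the computations of [4], are also not covered.

## REFERENCES

[1] M. C. Abbott and B. B. Machta, *A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit*, J. Stat. Phys., 176 (2019), pp. 214–227.

[2] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, Princeton, NJ, 1982.

[3] K. Bredies and M. Carioni, *Sparsity of solutions for variational inverse problems with finite-dimensional data*, Calc. Var. Partial Differential Equations, 59 (2020), Art. 14.

[4] C. Clason and K. Kunisch, *A measure space approach to optimal source placement*, Comput. Optim. Appl., 53 (2012), pp. 155–171. Numbering follows SFB-Report 2011–015.

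[5] P. Deift, T. Kriecherbauer, and K. T.-R. McLaughlin, *New results on the equilibrium measure for logarithmic potentials in the presence of an external field*, J. Approx. Theory, 95 (1998), pp. 388–475.

[6] V. Duval and G. Peyré, *Exact support recovery for sparse spikes deconvolution*, Found. Comput. Math., 15 (2015), pp. 1315–1355.

[7] I M. T. H. Firdaus, L. Barletta, and A. Dytso, *An $A^{4/3}$ lower bound on the support cardinality of the amplitude-constrained AWGN channel*, arXiv:2612.01667, 2026.

[8] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, Berlin, 2 ed., 1990.

[10] K. Pieper and B. Vexler, *A priori error analysis for discretization of sparse elliptic optimal control problems in measure space*, SIAM J. Control Optim., 51 (2013), pp. 2788–2808.

[11] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle 1980–1981, Exp. V, École Polytechnique, Palaiseau, 1981.

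[12] W. Rudin, *Functional Analysis*, McGraw-Hill, New York, 2 ed., 1991.

[13] E. C. Titchmarsh, *The Theory of Functions*, Oxford University Press, 2 ed., 1939.

[14] H. Wang, L. Barletta, and A. Dytso, *An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel*, arXiv:2512.22691, 2025.

[15] *Support transitions and the high-amplitude counting law for the peak-constrained scalar Gaussian channel*, arXiv:2612.08808, 2026.

[16] *Support asymptotics of the capacity-achieving input distribution for the amplitude-constrained Gaussian channel via heat flow*, arXiv:2612.10235, 2026.
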